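# A Dichotomy for Coalgebraic Shortest Paths with Semilinear Modalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coalgebraic shortest path problem (CSPP) asks for the greatest fixed point of a Bellman operator determined by a transition modality. The Dijkstra algorithm needs an expansive modality, and so excludes negative weights. We classify the complexity of the problem itself. Our modalities consist of ordinary edges and an arbitrary set of monotone, right-continuous semilinear operations. Weights are binary rationals of either sign, and values are truncated to $[0,1]$. We prove that every such problem is solvable in polynomial time or NP-complete, according to an explicit local criterion. The dichotomy holds even without branching, so it presupposes neither minimum, maximum nor sum. There are five tractable classes, none of them redundant. One of them relies on a recent algorithm for nonexpansive maps. For continuous operations, the dichotomy extends to least fixed points, and also to the CSPP over the extended real line.

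## 1 Introduction

Shortest paths, shortest derivation trees, values of games and reachability probabilities are all fixed points of Bellman operators. Sanada, Montacute, Phalakarn and Hasuo [1] treat them as one problem, the *coalgebraic shortest path problem* (CSPP). Its parameter is a *transition modality*, which computes the cost of a transition from the values of its successors. They characterize the correctness of the Dijkstra algorithm by *expansiveness*: a transition never costs less than any of its successors.

This criterion concerns one algorithm. When it fails, as it does for negative edges, discounts and probabilities, the problem may still be easy. Table 1 lists some modalities with weights of either sign. None is expansive, yet their complexities differ. In particular, the last four rows are all variants of the shortest binary tree problem.

**Table 1.** Complexity of the CSPP, by Cor. 3.6. The weights $a,a_i$ are arbitrary rationals, and the $b_i$ are the values of the successors.

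| Cost of a transition | Complexity |
|---|---|
| $a+\sum_i r_ib_i$, with any rates $r_i\ge0$ | polynomial |
| the same, together with any unary operations (jumps allowed) | polynomial |
| $\max_i(a_i+rb_i)$, with $0\le r\le1$ | polynomial |
| $\max_i(a_i+rb_i)$, with $r>1$ | NP-complete |
| $a+\frac23\max(b_0,b_1)+\frac13\min(b_0,b_1)$ | polynomial |
| $a+\max(b_0,b_1)+\frac12\min(b_0,b_1)$ | NP-complete |
| $a+2\max(b_0,b_1)+0.99\min(b_0,b_1)$ | NP-complete |
| $a+2\max(b_0,b_1)+\min(b_0,b_1)$ | polynomial |

This raises three questions.

1. Which modalities admit a polynomial-time algorithm of any kind?
2. Can the answer be read off the modality, as expansiveness can?
3. What measures progress when states cannot be frozen in increasing order?

We answer them for semilinear modalities with weights of either sign. Such a modality is made of affine pieces, and its boundaries are of two kinds. A *wall* has a nonnegative normal vector. A decreasing computation crosses it at most once, and every jump lies on a wall. A *fold* has a normal vector of mixed signs, and it can be crossed repeatedly. Only the folds and the slopes of the pieces affect the classification.

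Our contributions are as follows.

1. We prove a dichotomy between polynomial time and NP-completeness for every set of operations, finite or infinite, over the weight domain $[0,1]$ (Thm. 3.5). It holds for systems without branching. The CSPP is the special case in which $\min$ is one of the operations (Cor. 3.6).
2. We give a *wall-crossing algorithm* that computes the exact solution in all five tractable classes (§4).
3. We prove hardness in all remaining cases, including those in which no operation is an exact minimum or maximum (§5).

**Related work.** Expansiveness goes back to Knuth's superior functions [2]. Gawlitza and Seidl solve monotone systems with $\min$, $\max$ and linear operations by strategy iteration [3, 5], and show that such systems are at least as hard as parity games [4]. Chatterjee et al. [6] study the solvability of linear equations with $\min$ and $\max$. Over the integers, rounding makes monotone linear constraints NP-hard [7, 8]. These works fix particular operations, whereas we classify all choices of them.

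Bodirsky and Mamino ask for the complexity of max-closed semilinear constraints [9]. Our hard instances are constraints of that kind. They give polynomial algorithms for restricted Horn constraints [9] and for median-closed constraints [10]. In the Horn case, crossing a wall only adds inequalities. Here it may also remove them, so we must certify which wall is crossed.

For nonexpansive maps we use a recent theorem based on OpenAI's price search, in the form proved by Lu, Xiao and Fang [11]. See [12] for its history, including Fearnley's algorithm for contractions.

Several ideas in our proofs have earlier sources. Inequality (3) below is the Bellman–Ford property of Gawlitza and Seidl, and our treatment of convex systems adapts their use of linear programming [3, 5]. Phases that end at constant bounds occur in interval analysis [13]. Lem. 4.4 is a finite-dimensional form of the sliding method [14]. Iterated absolute values occur in [15], and staircases built from minima and maxima in [16]. The two-wire encoding of a signal is standard for monotone circuits.

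**Organization of the paper.** We recall the CSPP in §2 and state the dichotomy in §3. The algorithm is in §4 and the hardness results are in §5. The longer proofs are in the appendices.

**Notations.** Vectors are ordered componentwise, with meet $\wedge$ and join $\vee$. The norm is the maximum norm. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_S$ for the indicator vector of $S$. Truncation is written $\langle t\rangle_l^u=\max(l,\min(u,t))$. Rationals are encoded in binary.

## 2 Preliminaries

Let $G$ be a functor on sets, $\Omega$ a complete chain, and $\xi\in\Omega$ a final weight. A *weighted $G$-graph* is a coalgebra $\gamma\colon X\to\{\mathbf t,\mathbf f\}\times\mathcal P_{\mathrm{fin}}(GX)$ with $X$ finite. States marked $\mathbf t$ are *targets*. A modality $\sigma\colon G\Omega\to\Omega$ induces the *Bellman operator*

$$
\Phi(d)(x)=\begin{cases}\xi\wedge\bigwedge_{e\in A}\sigma(Gd(e))&\text{if }\gamma(x)=(\mathbf t,A),\\ \bigwedge_{e\in A}\sigma(Gd(e))&\text{if }\gamma(x)=(\mathbf f,A).\end{cases}
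$$

The CSPP asks for its greatest fixed point $\nu\Phi$.

We require $d\mapsto\sigma\circ Gd$ to be monotone and to preserve infima of decreasing sequences. The definition in [1] asks for all infima. Read literally, that would exclude their example $b_0+b_1$, as the valuations $(0,1)$ and $(1,0)$ show.

We use standard facts on linear programming [17]: polynomial-time solvability, size bounds for vertices, Hoffman's error bound, theorems of the alternative, and rounding by continued fractions. The next theorem is used only for class (T3) below.

**Theorem 2.1** ([11, Lem. 4]). *Let $g\colon[-1,1]^N\to[-1,1]^N$ be nonexpansive, and given by an oracle that evaluates it at dyadic points to any requested precision. A dyadic point $y$ with $\|g(y)-y\|\le2^{-q}$ can be found deterministically in time polynomial in $N$ and $q$.*

## 3 The semilinear coalgebraic shortest path problem

### 3.1 Operations and transition modalities

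**Definition 3.1** (operation). An *operation* is a monotone function $f\colon\mathbb R^k\to\mathbb R$ of the form
$$f(b)=\max\{\ell_P(b)\mid b\in P\}.$$
Here $P$ ranges over finitely many closed, full-dimensional rational polyhedra, called *pieces*, which cover $\mathbb R^k$ and have disjoint interiors. Each $\ell_P$ is a rational affine map. An operation is described by listing the maps $\ell_P$ and the inequalities of the pieces.

The maximum matters only on boundaries, where it makes $f$ right-continuous. Every semilinear function is affine on the open cells of some hyperplane arrangement. Hence the operations are exactly the monotone, right-continuous semilinear functions.

**Definition 3.2** (semilinear modality). For a set $\Gamma$ of operations, let $\Omega=[0,1]$, $\xi=0$, and
$$
GX=\coprod_{f\in\Gamma\cup\{\mathrm{id}\}}\mathbb Q^{k_f+1}\times X^{k_f},\qquad
\sigma(f,a,b)=\bigl\langle a_0+f(b_1+a_1,\dots,b_{k_f}+a_{k_f})\bigr\rangle_0^1,
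$$
where $k_f$ is the arity of $f$. Transitions labeled $\mathrm{id}$ are ordinary weighted edges.

**Problem 3.3.** $\mathrm{CSPP}(\Gamma)$ is the problem of computing $\nu\Phi$ exactly. The input is a weighted $G$-graph together with descriptions of its operations, which are promised to lie in $\Gamma\cup\{\mathrm{id}\}$. $\mathrm{Fix}(\Gamma)$ is the restriction to *non-branching* graphs, in which each state has at most one transition. Statements about NP refer to the threshold question $\nu\Phi(x)\ge c$, for a given state $x$ and rational $c$.

Infinite sets $\Gamma$ accommodate rates and distributions that are part of the input, and maxima of unbounded arity.

### 3.2 Slopes and folds

**Definition 3.4.** Let $f$ be an operation.

- A vector $p$ is a *slope* of $f$ if, for some $b$, we have $f(b+z)=f(b)+p\cdot z$ for all small $z$. Necessarily $p\ge0$.
- A slope has *interest* if $\sum_ip_i>1$. It has *discount* if $0<p_i<1$ for some $i$.
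- A *max-fold* is a pair of incomparable vectors $p,q$ such that, for some $b$, we have $f(b+z)=f(b)+\max(p\cdot z,q\cdot z)$ for all small $z$. A *min-fold* is defined with $\min$ in place of $\max$.
- A fold is *sharp* if $p$ and $q$ have different supports.

A set $\Gamma$ has one of these features if one of its members does.

For example, $\max(b_0,b_1)$ has a sharp max-fold. The max-fold of $b_0+b_1+\max(b_0,b_1)$ is not sharp. The operation $\max(b_0+b_1,0)$ has no fold, and no unary operation has one.

### 3.3 The dichotomy

**Theorem 3.5** (dichotomy). *Let $\Gamma$ be any set of operations. Then $\mathrm{Fix}(\Gamma)$ is solvable in polynomial time if $\Gamma$ has*

- **(T1)** *no max-fold; or*
- **(T2)** *no min-fold; or*
- **(T3)** *no interest; or*
- **(T4)** *no discount and no sharp max-fold; or*
- **(T5)** *no discount and no sharp min-fold.*

*Otherwise $\mathrm{Fix}(\Gamma)$ is NP-complete. Hardness then holds for some set of at most four operations of $\Gamma$, on graphs whose cycles all pass through one state.*

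We prove this in §4 and §5.

**Corollary 3.6.** *$\mathrm{CSPP}(\Gamma)$ is solvable in polynomial time if $\Gamma$ satisfies (T1), (T3) or (T4). Otherwise it is NP-complete.*

*Proof.* A branching state can be replaced by a tree of binary minima. Conversely, a transition labeled $\min$ can be replaced by two ordinary edges. Thus $\mathrm{CSPP}(\Gamma)$ is equivalent to $\mathrm{Fix}(\Gamma\cup\{\min\})$. The only feature that $\min$ contributes is a sharp min-fold. ∎

For continuous operations we can also change the fixed point or the weight domain. To evaluate $f$ on $[-\infty,\infty]^k$, replace $\infty$ by $N$ and $-\infty$ by $-M$. Then let $N\to\infty$, and afterwards $M\to\infty$.

**Corollary 3.7.** *Suppose that all operations in $\Gamma$ are continuous.*

1. *Thm. 3.5 and Cor. 3.6 hold for the least fixed point, with the threshold inequality reversed.*
2. *Cor. 3.6 holds for the greatest fixed point over $\Omega=[-\infty,\infty]$, with $\xi=0$ and no truncation.*

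The proof is in Appendix C.

### 3.4 Instances of the dichotomy

**Example 3.8** (binary trees). Let a transition cost $a+\alpha\max(b_0,b_1)+\beta\min(b_0,b_1)$, for fixed rationals $\alpha,\beta\ge0$. The slopes are $(\alpha,\beta)$ and $(\beta,\alpha)$. By Cor. 3.6, the CSPP is NP-complete if
$$\beta<\alpha,\qquad \alpha+\beta>1,\qquad \beta<1,$$
and polynomial otherwise. The three boundaries correspond to (T1), (T3) and (T4). The shortest binary tree problem of [1] is the point $(1,1)$, and binary dynamic games form the line $\beta=0$.

**Example 3.9** (no class is redundant). Each set below satisfies the indicated condition and none of the other four.

| Condition | $\Gamma$ |
|---|---|
| (T1) | $\min,\ 2b,\ b/2$ |
| (T2) | $\max,\ 2b,\ b/2$ |
| (T3) | $\min,\ \max$ |
| (T4) | $\min,\ b_0+b_1+\max(b_0,b_1)$ |
| (T5) | $\max,\ b_0+b_1+\min(b_0,b_1)$ |

## 4 The wall-crossing algorithm

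Fix a non-branching input of size $L$. A number or vector is *short* if its bit size is polynomial in $L$.

Give each state $x$ a variable $y_x$. If $x$ is not a target and has a transition $(f,a,x_1,\dots,x_k)$, give it a second variable $y_{x'}$, and put
$$F_x(y)=\langle y_{x'}\rangle_0^1,\qquad F_{x'}(y)=a_0+f(y_{x_1}+a_1,\dots,y_{x_k}+a_k).$$
For the other states, $F_x$ is the constant $0$ or $1$.

This defines a monotone map $F\colon\mathbb R^N\to\mathbb R^N$. Each component has the form $F_v(y)=a_v+f_v(\beta_v(y))$, where $\beta_v$ selects and shifts coordinates. Identity, truncation and constants have no folds, interest or discount, so they do not affect (T1)–(T5). Everything in this section also works with other rational truncation bounds and constants.

There is a box $\mathcal B$ with short corners such that $F(\mathcal B)\subseteq\mathcal B$ and $F^2(\mathbb R^N)\subseteq\mathcal B$. By Tarski's theorem $F$ has a greatest fixed point $\nu$, and $y\le F(y)$ implies $y\le\nu$. The state coordinates of $\nu$ form $\nu\Phi$. From now on, $x,y,z$ denote vectors.

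**Lemma 4.1** (rounding). *The vector $\nu$ is short. One can compute a short $\eta_0>0$ such that $\nu$ is computable in polynomial time from any rational $y$ with $\nu\le y\le F(y)+\eta_0\mathbf 1$.*

In particular the threshold problem is in NP: guess a short $y\le F(y)$ that meets the threshold.

**Definition 4.2** (wall, cell, exit). Consider the hyperplanes in the description of $f_v$ that have a nonnegative normal. Write each as $H=0$, with $H$ affine and monotone. We call $H$ a *wall* of $f_v$, and $H\circ\beta_v$ a wall of $F$.

A vector $x$ is *safe* if $\nu\le x$ and $F(x)\le x$. Its *cell* is the polyhedron
$$K=\{y\le x\mid H(y)\ge0\text{ for every wall $H$ of $F$ with }H(x)\ge0\}.$$
An *exit* is a safe vector $y\le x$ outside $K$.

We use three immediate facts throughout. If $y$ is safe, so is $F(y)$. A safe fixed point equals $\nu$. If $y\in K$ and $y\le z\le x$, then $z\in K$.

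**Algorithm 1.** The wall-crossing algorithm.

```
x ← the top corner of the box B
loop
    run the procedure of Prop. 4.5 on x
    if it returns ν then return ν
    x ← the exit that it returns
```

### 4.1 Correctness

Inside a cell, the local conditions of Def. 3.4 become global. We say that $\varphi$ *falls at rate $c$* on an interval if $\varphi(s')\le\varphi(s)-c(s'-s)$ for all $s\le s'$ in it.

**Lemma 4.3** (inside a cell). *Let $K$ be a cell and $v$ a variable. Then $F_v$ is continuous on $K$. In polynomial time one can list polyhedra covering $K$, each with an affine map that equals $F_v$ on it. We call these maps* live. *Moreover:*

1. *Without max-folds, $F_v$ is the minimum of its live maps on $K$.*
2. *Without min-folds, it is their maximum.*
3. *Without interest, $F_v(z)\le F_v(y)+\|z-y\|$ for $y\le z$ in $K$.*

*Let $d\ge0$, and let $\varphi(s)=F_v(y-sd)$ on a compact interval on which $y-sd\in K$. There is $c>0$ for which the following hold. If there is no discount and $d\in\{0,1\}^N$, one can take $c=1$.*

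4. *Without sharp max-folds, $\varphi$ is first constant and then falls at rate $c$.*
5. *Without sharp min-folds, $\varphi$ first falls at rate $c$ and is then constant.*

*In 4 and 5, either part may be empty.*

The map $F$ may have many fixed points, so $F(y)\le y$ does not imply $\nu\le y$. The next lemma lets us take a long step without passing $\nu$.

**Lemma 4.4** (sliding). *Let $\bar x\in K$ be safe and let $S$ be a set of variables. For $v\in S$, let $\pi_v\ge\bar x_v$ and $d_v\ge0$. Put*
$$z_v(s)=\min(\bar x_v,\pi_v-sd_v)\quad(v\in S),\qquad z_v(s)=\bar x_v\quad(v\notin S),$$
*and consider the condition*
$$F_v(z(s))<\pi_v-sd_v\quad\text{for all }v\in S.\tag{1}$$

1. *If (1) holds on $[0,s_1)$, then $z(s_1)$ is safe. In particular, if $d\ne0$, then (1) cannot hold for all $s\ge0$.*
2. *If (1) holds on $[0,s_1]$, and $z(s)\notin K$ for all $s>s_1$, then $F(z(s_1))$ is an exit.*

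*Proof.* Let $s\le s_1$ be greatest with $\nu\le z(s)$. If $s<s_1$, then $\nu_v\le F_v(z(s))<\pi_v-sd_v$ for all $v\in S$, so $s$ could be increased. Hence $\nu\le z(s_1)$. For $s<s_1$, condition (1) and $F(\bar x)\le\bar x$ give $F(z(s_1))\le F(z(s))\le z(s)$. Letting $s\to s_1$ proves the first claim.

For the second claim, $F(z(s_1))$ is safe. By (1) at $s_1$, it is at most $z(s)$ for some $s>s_1$. If it belonged to $K$, so would $z(s)$. ∎

**Proposition 4.5** (one phase). *Suppose that one of (T1)–(T5) holds. Given a safe $x\in\mathcal B$ with common denominator $D$, one can compute either $\nu$ or an exit in time polynomial in $L$ and $\log D$. The exit has a common denominator of at most $2^{\mathrm{poly}(L)}D$.*

Each class has its own procedure (Appendix A).

- For (T1), a dual linear program yields a matrix of spectral radius at least $1$. We slide along a vector that it does not shrink.
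- For (T2), we slide towards the solution of a linear program.
- For (T3), we extend $F$ beyond the cell and apply Thm. 2.1.
- For (T4), Bellman–Ford iteration exposes a negative cycle, along which we slide.
- For (T5), all moving variables fall at the same speed and are frozen one after another, in the manner of the Dijkstra algorithm.

### 4.2 Complexity

*Proof of the tractable cases of Thm. 3.5.* The top corner of $\mathcal B$ is safe. Each exit makes a further wall negative, and that wall stays negative because $x$ decreases. There are polynomially many walls, hence polynomially many phases. All iterates lie in $\mathcal B$, and by Prop. 4.5 their denominators stay short. So Algorithm 1 returns $\nu$ in polynomial time. ∎

## 5 Hardness of the remaining cases

Suppose that (T1)–(T5) all fail. Then $\Gamma$ has interest, a max-fold and a min-fold, and one of two cases applies.

- **Sharp case.** Both folds can be chosen sharp.
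- **Discounted case.** There is discount, and one of the two folds is not sharp.

We replace $\Gamma$ by at most four operations that witness these features.

A *local gate* is a function $p\cdot z$, $\max(p\cdot z,q\cdot z)$ or $\min(p\cdot z,q\cdot z)$ given by a slope or a fold of $\Gamma$. A *circuit* is an acyclic composition of local gates, the constant $0$, and *shifts* by rational numbers. The weights of a graph let us move each operation to the point where it acts as the desired local gate.

**Lemma 5.1** (closing the loop). *The following problem reduces in polynomial time to $\mathrm{Fix}(\Gamma)$, on graphs whose cycles all pass through one state. Given a one-input circuit $h$ and rationals $t_0\le t_1$, decide whether $h(t)\ge t$ for some $t\in[t_0,t_1]$.*

For a sequence $v=(v_1,\dots,v_n)$ of positive integers, let $A(v)$ be its set of subset sums. Call $v$ *$m$-separated* if $v_k\ge m\sum_{j>k}v_j$ for all $k$.

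**Proposition 5.2** (sharp case). *Given $n$, one can compute a rational $m>2$ in time polynomial in $n$, with the following property. For every $m$-separated $v$ of length $n$, one can construct in polynomial time a circuit $R_v$ such that, for all $t\ge0$,*
$$0\le R_v(t)\le t,\qquad\text{and}\qquad R_v(t)=t\iff t\in A(v).$$

**Proposition 5.3** (discounted case). *Let $v,v'$ be $1$-separated sequences of length $n$, and let $s_0\ge0$ be an integer. Put $A=A(v)$, $A'=s_0+A(v')$ and $t_1=\max A'$. One can construct in polynomial time a circuit $h$ such that $h(t)\ge t$ for some $t\in[s_0,t_1]$ if and only if $A\cap A'\neq\emptyset$.*

These three statements are proved in Appendix B.

*Proof of the hard cases of Thm. 3.5.* We reduce from Subset Sum, with positive integers $s_1,\dots,s_n$ and target $s_0$. Take $m$ from Prop. 5.2 in the sharp case, and $m=1$ otherwise. Choose an integer $B>\max(4m,\ s_0+\dots+s_n)$, and put
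$$v'_k=B^{n+1-k},\qquad v_k=v'_k+s_k.$$
In both sequences, the terms after the $k$-th sum to at most $4B^{n-k}$. So both are $m$-separated.

If $A(v)$ meets $s_0+A(v')$, then reduction modulo $B$ gives a subset of $s_1,\dots,s_n$ with sum $s_0$. Conversely, such a subset gives a common point.

In the discounted case, Prop. 5.3 and Lem. 5.1 finish the proof. In the sharp case, put
$$h(t)=R_v\bigl(s_0+R_{v'}(t-s_0)\bigr)\qquad(t\ge s_0).$$
Then $h(t)\le t$, with equality exactly on $A(v)\cap(s_0+A(v'))$. Apply Lem. 5.1 on $[s_0,\ s_0+\sum_kv'_k]$. Membership in NP follows from Lem. 4.1. ∎

## 6 Conclusion and Future Work

For semilinear modalities with weights of either sign, slopes and folds decide between polynomial time and NP-completeness. Jumps and other changes across walls have no effect on the classification.

Our reductions use negative weights. If only nonnegative weights are allowed, the five algorithms still apply, but further tractable cases arise, among them the expansive modalities. We leave that classification open. We have also made no attempt to optimize the polynomial running times.

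## A Proofs for §4

*Proof of Lem. 4.1.* Let $\chi$ choose a piece $P_v$ of each $f_v$. Put
$$Q_\chi(\eta)=\{y\mid \beta_v(y)\in P_v\text{ and }y_v\le a_v+\ell_{P_v}(\beta_v(y))+\eta\text{ for all }v\}.$$
By Def. 3.1, the union of these polyhedra over all $\chi$ is $\{y\mid y\le F(y)+\eta\mathbf 1\}$. So $\nu$ is the greatest element of some $Q_\chi(0)$. It is therefore a vertex, and hence short.

For each $\chi$, the least $\eta\ge0$ with $Q_\chi(\eta)\neq\emptyset$ is short, if it exists. Thus, for $\eta\le2^{-\mathrm{poly}(L)}$, any $y\in Q_\chi(\eta)$ forces $Q_\chi(0)\ne\emptyset$. By Hoffman's bound, $y$ is then within $2^{\mathrm{poly}(L)}\eta$ of $Q_\chi(0)$. Every point of $Q_\chi(0)$ is at most $\nu$. If also $\nu\le y$, we obtain $\|y-\nu\|\le2^{\mathrm{poly}(L)}\eta$. For a small enough short $\eta_0$, continued fractions recover $\nu$. ∎

*Proof of Lem. 4.3.* Write $f=f_v$ and $\beta=\beta_v$. Let $C$ be the open convex set defined by $H>0$ for the walls of $f$ with $H(\beta(x))\ge0$, and by $H<0$ for its other walls. For $y\in K$, we have $\beta(y)+e\in C$ for every small, strictly positive vector $e$.

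Consider a point of $C$ that lies on exactly one hyperplane of the description of $f$. Near it, $f$ is affine on each side. The hyperplane is not a wall, so its normal has mixed signs. It can therefore be crossed in either direction by increasing a coordinate. By monotonicity, the two affine maps agree on the hyperplane. Their gradients then differ by a multiple of the normal, so they are equal or form a fold.

Call a segment in $C$ *generic* if it meets these hyperplanes only transversally and one at a time. Along a generic segment, $f$ is continuous and changes its gradient only at folds. Hence the restriction of $f$ to $C$ minus the hyperplanes is Lipschitz. It extends to a continuous function $g$ on $\overline C$. Right-continuity gives $f(\beta(y))=g(\beta(y))$ for $y\in K$.

The pieces whose interiors meet $C$ can be found by linear programming. They cover $\overline C$, and $g=\ell_P$ on $P\cap\overline C$ for each such $P$. They give the live maps $a_v+\ell_P\circ\beta$.

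Every segment in $\overline C$ is a limit of generic segments with the same direction: shrink it slightly towards a point of $C$, and then translate it slightly. So it suffices to argue on generic segments and pass to the limit.

Without max-folds, $g$ is concave along generic segments, hence concave on $\overline C$. It is then the minimum of its affine pieces. This proves 1, and 2 is symmetric. Without interest, $p\cdot e\le\|e\|$ for every slope $p$, which proves 3.

For 4 and 5, let $e\ge0$ be the image of $d$ under the linear part of $\beta$. In direction $-e$, the function $g$ decreases with speed $p\cdot e$, where $p$ is the current slope. There are finitely many slopes, so the nonzero speeds are at least some $c>0$. Without discount, and for $d\in\{0,1\}^N$, they are at least $1$.

A change from positive speed to zero occurs at a max-fold whose two supports differ, that is, at a sharp one. Likewise, a change from zero to positive speed occurs at a sharp min-fold. This proves 4 and 5 on generic segments. To pass to the limit, take a subsequence along which the switching points converge. ∎

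### A.1 Proof of Prop. 4.5

Let $K$ be the cell of $x$.

**Case (T1).** By Lem. 4.3(1), the set
$$K_\varepsilon=\{y\in K\mid y\le F(y)+\varepsilon\mathbf 1\}$$
is given by linear inequalities in $(y,\varepsilon)$. It contains $x$ for large $\varepsilon$. Compute the least $\varepsilon\ge0$ for which it is nonempty.

The set $K_\varepsilon$ is closed under joins and bounded above. Maximizing the coordinate sum therefore gives its greatest element $\bar x$. Both $\bar x\vee\nu$ and $x\wedge(F(\bar x)+\varepsilon\mathbf 1)$ lie in $K_\varepsilon$ and are at least $\bar x$. Hence
$$\nu\le\bar x=x\wedge(F(\bar x)+\varepsilon\mathbf 1).$$
Since $F(\bar x)\le F(x)\le x$, the vector $\bar x$ is safe. If $\varepsilon=0$, it equals $\nu$. If $F(\bar x)\notin K$, then $F(\bar x)$ is an exit. Assume that neither holds.

Let $T$ consist of the pairs $(v,\ell)$ such that $\ell$ is a live map of $F_v$ and $\bar x_v=\ell(\bar x)+\varepsilon$. Minimality of $\varepsilon$ gives $T\neq\emptyset$. Let $S_0$ be the set of variables $v$ in these pairs.

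If $d\ge0$ is supported on $S_0$, then $F(\bar x)\le\bar x-sd$ for small $s>0$, so $\bar x-sd\in K$. No such $d$ satisfies $d_v>\nabla\ell\cdot d$ for all $(v,\ell)\in T$, since $\varepsilon$ could then be reduced. By Ville's theorem of the alternative, there is a nonzero $\lambda\ge0$ with
$$\sum_{(v,\ell)\in T}\lambda_{v,\ell}\,\partial_u\ell\ \ge\ \mu_u:=\sum_{\ell:(u,\ell)\in T}\lambda_{u,\ell}\qquad(u\in S_0).\tag{2}$$
Find such a $\lambda$ by linear programming, and let $S$ be the support of $\mu$.

For $v\in S$, put $\ell_v=\sum_\ell\lambda_{v,\ell}\,\ell/\mu_v$. Let $J$ be the nonnegative matrix $(\partial_u\ell_v)_{v,u\in S}$. By (2), $\mu^{\mathsf T}J\ge\mu^{\mathsf T}$, so $J$ has spectral radius at least $1$. By Perron–Frobenius there is $d\ge0$ on $S$ with $\sum_vd_v=1$ and $Jd\ge d$. Another linear program finds one.

For $v\in S$, and as long as $\bar x-sd\in K$, we have
$$F_v(\bar x-sd)\le\ell_v(\bar x)-s(Jd)_v\le\bar x_v-sd_v-\varepsilon.$$
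This is (1) with $\pi=\bar x$. By Lem. 4.4, the ray leaves $K$, and applying $F$ to its last point in $K$ gives an exit.

**Preparation for (T2) and (T5).** In both cases there is no sharp min-fold. For $z\in K$ and a set $S$ of variables, put
$$K_S(z)=\{y\in K\mid y\le z,\ \text{and }y=z\text{ outside }S\}.$$
We use the following observation.

> (∗) Let $z'\in K_S(z)$ be strictly below $z$ on all of $S$. If $F_v(z')=F_v(z)$, then $F_v$ is constant on $K_S(z)$.

Indeed, the segment from $z$ to any $y\in K_S(z)$ begins inside the order interval $[z',z]$, where $F_v$ is constant. By Lem. 4.3(5), $F_v$ remains constant along the whole segment.

Let $S(z)=\{v\mid F_v(z)<z_v\}$. If $z$ is safe, then so is $z'=(z+F(z))/2$, and $S(z')\supseteq S(z)$. Iterate this step from $x$. Within $N+1$ steps we reach an exit, or a vector $\bar x$ with $\bar x'\in K$ and $S(\bar x')=S(\bar x)$. In the latter case, (∗) gives the following invariant.

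> (I) The vector $\bar x\in K$ is safe. With $S=S(\bar x)$, we have $F_v=\bar x_v$ on $K_S(\bar x)$ for all $v\notin S$.

If $S=\emptyset$, then $\bar x=\nu$.

**Case (T2).** Let $y$ minimize the coordinate sum over $\{y\in K_S(\bar x)\mid F(y)\le y\}$. By Lem. 4.3(2), this is a linear program. It is feasible, and it is bounded because $y\ge F^2(y)\in\mathcal B$.

By convexity, (1) holds on $[0,1)$ with $\pi=\bar x$ and $d=\bar x-y$. So $y$ is safe. If $F(y)\notin K$, then $F(y)$ is an exit. Otherwise (I) shows that $F(y)$ is feasible for the same program. Minimality then gives $F(y)=y$, so $y=\nu$.

**Case (T5).** Put $z(s)=\bar x-s\mathbf 1_S$. Call $v\in S$ *tight* at $s$ if $F_v(z(s))=z_v(s)$. Let $s_1$ be the first time at which either some variable is tight or the ray reaches its last point in $K$. By Lem. 4.4, $s_1$ is finite and $z(s_1)$ is safe. We compute $s_1$ by intersecting the ray with the polyhedra of Lem. 4.3.

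If no variable is tight at $s_1$, then $F(z(s_1))$ is an exit. Otherwise, let $v$ be tight. The difference $z_v(s)-F_v(z(s))$ is positive at $s=0$, and it cannot decrease while $F_v$ falls at rate $1$. By Lem. 4.3(5), $F_v(z(s))$ is therefore constant on $[s_0,s_1]$ for some $s_0<s_1$. By (∗), $F_v$ is constant on $K_S(z(s_0))$.

Replace $\bar x$ by $z(s_1)$, and remove all tight variables from $S$. This preserves (I). After at most $N$ repetitions we obtain an exit or $\nu$.

**Case (T3).** On the box $\mathcal B_x=\{y\in\mathcal B\mid y\le x\}$, define
$$\tilde F_v(y)=\min\{F_v(z)\mid z\in K,\ z\ge y\}.$$
It can be evaluated with one linear program per live map. The map $\tilde F$ is monotone, satisfies $F\le\tilde F\le x$, and equals $F$ on $K\cap\mathcal B_x$.

It is also nonexpansive. Suppose that $z$ attains the minimum for $y$, and that $y'\le y+\delta\mathbf 1$ with $\delta\ge0$. Then $x\wedge(z+\delta\mathbf 1)$ is feasible for $y'$. By Lem. 4.3(3), its value is at most $F_v(z)+\delta$.

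Let $W$ be the diameter of $\mathcal B$. Choose a short dyadic $\varepsilon\in(0,1)$ with $\varepsilon(W+2)\le\eta_0$. The map
$$\Psi(y)=(1-\varepsilon)\tilde F(y)+\varepsilon x$$
is a monotone contraction of $\mathcal B_x$, and $F\le\Psi\le x$. Its fixed point $y^*$ satisfies $\nu\le y^*$, because $\nu\le\Psi(\nu)$.

Extend $\Psi$ to a cube by truncating its argument, rescale, and apply Thm. 2.1. A point with residual $\delta$ is within $\delta/\varepsilon$ of $y^*$. We can thus compute a short dyadic vector $\hat y$ with
$$y^*+\varepsilon\mathbf 1\le\hat y\le y^*+(\varepsilon+\varepsilon^2)\mathbf 1.$$
Put $y=x\wedge\hat y$, so that $y\ge y^*$. We have $\Psi(y)\le x$ and
$$\Psi(y)\le y^*+(1-\varepsilon)(\varepsilon+\varepsilon^2)\mathbf 1\le\hat y.$$
Hence $F(y)\le\Psi(y)\le y$, and $y$ is safe. If $y\notin K$, it is an exit. Otherwise
$$F(y)=\tilde F(y)\ge\Psi(y)-\varepsilon W\mathbf 1\ge y^*-\varepsilon W\mathbf 1\ge y-\eta_0\mathbf 1,$$
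and Lem. 4.1 gives $\nu$.

**Case (T4).** Compute $x^j=F^j(x)$ for $j\le N+1$. We may assume that all of these lie in $K$ and that $x^{N+1}\ne x^N$, since otherwise we have an exit or $\nu$.

Suppose that $1\le j\le N$ and $x^{j+1}_v<x^j_v$. We claim that some variable $u$ satisfies $x^j_u<x^{j-1}_u$ and
$$F_v(y)\le y_u+x^{j+1}_v-x^j_u\qquad\text{for all }y\in K\text{ with }y\le x^j.\tag{3}$$
To find $u$, pass from $x^{j-1}$ to $x^j$ by lowering one coordinate at a time. Let $u$ be the last coordinate whose lowering strictly decreases $F_v$, and let $w$ be the point just after that step. Then $w\ge x^j$, $w_u=x^j_u$ and $F_v(w)=x^{j+1}_v$.

Now lower $w_u$ further to $y_u$. The points visited lie above $y$, hence in $K$. By Lem. 4.3(4), $F_v$ falls at rate $1$ along the way. Monotonicity then gives (3).

Apply the claim repeatedly, starting from a variable $v_{N+1}$ that decreases in the last iteration. This gives variables $v_{N+1},\dots,v_1$, where $v_h$ decreases in iteration $h$. Choose $i<j$ with $v_i=v_j$ and $j-i$ minimal. Put $\bar x=x^{N+1}$ and $c_h=x^h_{v_h}-x^{h-1}_{v_{h-1}}$. For $y\in K$ with $y\le\bar x$, we obtain
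$$F_{v_h}(y)\le y_{v_{h-1}}+c_h\quad(i<h\le j),\qquad \sum_{h=i+1}^jc_h=x^j_{v_j}-x^i_{v_j}=:-\Delta<0.$$

On $S=\{v_{i+1},\dots,v_j\}$, define $\pi$ around the cycle by $\pi_{v_h}=\pi_{v_{h-1}}+c_h+\Delta/(j-i)$. Add a constant so that $\pi\ge\bar x$ on $S$. Take $d=\mathbf 1_S$ in Lem. 4.4. Whenever $z(s)\in K$,
$$F_{v_h}(z(s))\le\pi_{v_{h-1}}-s+c_h<\pi_{v_h}-s.$$
So the path leaves $K$, and Lem. 4.4 gives an exit. The path has at most $N+1$ linear segments, so its last point in $K$ is computable in polynomial time.

**Bit sizes.** In case (T3), the exit is the meet of $x$ and a short vector. The other procedures take $O(N)$ steps. Each step evaluates affine maps, or takes a basic solution of linear equations or inequalities. The coefficient matrices are short, with a bound independent of $x$, and the current vectors enter only the right-hand sides. This includes case (T1), where $\lambda$ and $d$ are basic solutions of systems built from slopes alone. So each step multiplies the common denominator by at most $2^{\mathrm{poly}(L)}$. ∎

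## B Proofs for §5

*Proof of Lem. 5.1.* Represent a wire carrying $y$ by a state with value $\frac12+\eta y$. Shifts become ordinary edges. The constant $0$ becomes an edge of weight $\frac12$ to a target. A local gate of $f$ at the point $b$ becomes a transition with weights $a_i=b_i-\frac12$ and $a_0=\frac12-f(b)$. The point $b$ can be chosen rational.

For $t\in[t_0,t_1]$, all wires carry values of at most exponential magnitude. So there is $\eta>0$ of polynomial bit size for which, on these inputs, every transition computes its gate exactly and no truncation occurs.

Connect the output back to the input through two ordinary edges. The first adds $\frac12-\eta t_1$, and the second subtracts it. Truncation at $1$ between them caps the value at $\frac12+\eta t_1$.

All cycles pass through the input state. Evaluating the graph once from that state gives a monotone map $\hat h\colon[0,1]\to[0,\frac12+\eta t_1]$, and
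$$\hat h(\tfrac12+\eta t)=\tfrac12+\eta\min(h(t),t_1)\qquad(t_0\le t\le t_1).$$
The value of $\nu\Phi$ at the input state is the greatest $c$ with $c\le\hat h(c)$. It is at least $\frac12+\eta t_0$ exactly when $h(t)\ge t$ for some $t\in[t_0,t_1]$. ∎

### B.1 Normalizing the gates

Call $\lambda$ a *rate* if some circuit computes $y\mapsto\lambda y$. Rates are closed under products. Interest gives a rate $r>1$, by identifying all arguments. Discount gives a rate $\rho\in(0,1)$, by setting all arguments but one to $0$.

A binary function $\phi$ is *balanced* if it is monotone and positively homogeneous, and satisfies $\phi(y+c,z+c)=\phi(y,z)+c$. It is *available* if some positive multiple of it is computed by a circuit. Write $\ell_u(y,z)=(1-u)y+uz$.

**Lemma B.1.** *Suppose that some slope has two positive coordinates.*

1. *Every positive rational is a quotient of two rates, and $\ell_u$ is available for every rational $u\in[0,1]$.*
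2. *Suppose also that there are interest and discount. Given rationals $\lambda_0>\delta>0$, one can construct in polynomial time a circuit for a rate within $\delta$ of $\lambda_0$.*

*Proof.* We have a gate $g(y,z)=ay+bz$ with $a,b>0$. Then $g(g(0,y),g(z,0))=c(y+z)$, where $c=ab$. Apply Horner's rule with this scaled sum, using one doubling and one addition per bit. For every integer $0\le i<2^j$, this gives a circuit of size $O(j)$ for $y\mapsto i\,c^{2j}y$. Statement 1 follows.

For 2, choose $j$ with $2^j\rho\delta>\lambda_0$. Multiply $c^{2j}$ by $r$ until it exceeds $\delta$. Then multiply by $\rho$ until it reaches a number $e\in(\rho\delta,\delta]$. The integer $i=\lfloor\lambda_0/e\rfloor$ is below $2^j$, so $ie$ is a rate within $\delta$ of $\lambda_0$. All exponents are polynomial in the input size. ∎

**Lemma B.2.** *There are available balanced functions*
$$M^+=\max(\ell_{u'},\ell_u),\qquad M^-=\min(\ell_{w'},\ell_w),$$
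*with $0\le u'<u\le1$ and $0\le w'<w\le1$. In the sharp case one can take $u'=w'=0$.*

*Proof.* Let $p,q$ be a fold. Keep two coordinates, numbered so that $\alpha=q_1-p_1>0$ and $\beta=p_2-q_2>0$, and set the other arguments to $0$. If the fold is sharp, we can arrange $q_2=0$, exchanging $p$ and $q$ if necessary.

There is $c>0$ such that $c\alpha$ and $c\beta$ are rates. If $p_1=q_2=0$, take $c=1$. Otherwise $p$ or $q$ has two positive coordinates, and Lem. B.1(1) applies.

Feed $(c\beta y,\ c\alpha z)$ into the fold. Its two linear forms now have the same coefficient sum, because $q_1\beta+q_2\alpha=p_1\beta+p_2\alpha$. Dividing by this sum gives the claimed form. ∎

A *network* is an acyclic composition of shifts and of gates from a fixed finite set of available balanced functions. Every network is nonexpansive.

**Lemma B.3.** *There is a rational $\kappa>0$, depending only on the set of gates, with the following property. Given a two-input network $\mathcal N$ of depth $d$ and a circuit for a rate $\lambda$, one can construct in polynomial time a circuit for $t\mapsto\mathcal N(0,\kappa^d\lambda t)$.*

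*Proof.* Suppose that $c_\phi\phi$ has a circuit. Since $\phi(y,y)=y$, the number $c_\phi$ is a rate. With $\kappa=\prod_\phi c_\phi$, we therefore have circuits for every $\kappa\phi$ and for $\kappa\cdot\mathrm{id}$.

Arrange $\mathcal N$ in $d$ layers by inserting identities. Replace each gate by its $\kappa$-multiple, and multiply the shifts after layer $i$ by $\kappa^{i-d}$. Use the input $(0,\lambda t)$. By homogeneity, layer $i$ then carries $\kappa^{i-d}$ times its value in $\mathcal N(0,\kappa^d\lambda t)$. ∎

### B.2 Proof of Prop. 5.2

In the sharp case, $M^+(y,z)=y+u\max(0,z-y)$ and $M^-(y,z)=\min(y,\ell_w(y,z))$. Put $\theta=uw\in(0,1]$. For $e>0$, direct calculation gives
$$M^-\bigl(y+e/w,\ M^+(y,z+c/\theta)\bigr)-(1-w)e/w=y+\langle\theta(z-y)+c\rangle_0^e.\tag{4}$$
So the right-hand side is a network of depth two, for all rational $c$ and $e>0$.

Let $m$ satisfy $\theta^nm>2$, and put $m_k=\theta^km$. Starting from $(R_0,U_0)=(0,mt)$, define
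$$
\begin{aligned}
R_k&=R_{k-1}+\langle\theta(U_{k-1}-R_{k-1})-m_kv_k+v_k\rangle_0^{v_k},\\
W_k&=R_{k-1}+\langle\theta(U_{k-1}-R_{k-1})\rangle_0^{v_k},\\
U_k&=W_k+\langle\theta(U_{k-1}-W_k)-m_kv_k+\theta v_k\rangle_0^{v_k}.
\end{aligned}
$$
Informally, $R_k$ is the sum of the terms selected so far, and $U_k-R_k$ is a magnified remainder.

By (4), $R_n$ is computed by a network. Its depth $d=O(n)$ does not depend on $m$ or $v$, which affect only the shifts. Choose $m=\kappa^dr^j$, with $j=O(n)$ large enough that $\theta^nm>2$. Lem. B.3 then gives a circuit for $R_v(t):=R_n$.

Put $E_k=(U_k-R_k)/m_k$, so that $E_0=t$. Suppose that $E:=E_{k-1}\ge0$, and abbreviate $e=v_k$ and $\mu=m_k>2$. Since $\theta(U_{k-1}-R_{k-1})=\mu E$, we have
$$R_k-R_{k-1}=\langle\mu(E-e)+e\rangle_0^e,\qquad U_k-R_{k-1}=\langle\mu E\rangle_0^e+\langle\mu(E-e)\rangle_0^e.$$
To check the second identity, note that the expression truncated in the definition of $U_k$ is $\mu(E-e)+\theta(e-\langle\mu E\rangle_0^e)$. If $E\ge e/\mu$, this equals $\mu(E-e)$. Otherwise it is at most $(2-\mu)e<0$, and $\mu(E-e)$ is negative too.

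There are thus three ranges.

| Range of $E$ | $R_k-R_{k-1}$ | $E_k$ |
|---|---|---|
| $0\le E\le e-e/\mu$ | $0$ | $\min(E,\ e/\mu)$ |
| $e-e/\mu<E<e$ | $e-\mu(e-E)$ | $e-E$ |
| $E\ge e$ | $e$ | $\min(E-e,\ e/\mu)$ |

In each range, $E_k\ge0$ and $R_k+E_k\le R_{k-1}+E_{k-1}$. In the middle range this inequality is strict, with difference $(\mu-2)(e-E)$. Consequently $0\le R_n\le t$.

If $R_n=t$, the middle range never occurs. Every increment is then $0$ or $v_k$, so $t\in A(v)$.

Conversely, let $t=\sum_k\delta_kv_k$ with $\delta_k\in\{0,1\}$. Separation gives $\sum_{j>k}v_j\le v_k/m\le v_k/m_k$. By induction using the table,
$$R_k=\sum_{j\le k}\delta_jv_j,\qquad E_k=\sum_{j>k}\delta_jv_j.$$
Hence $R_n=t$. ∎

### B.3 Proof of Prop. 5.3

One of the folds is not sharp. Its slopes are incomparable and have equal supports, so each has two positive coordinates. Thus Lem. B.1 applies.

Symmetrizing the gates of Lem. B.2 gives
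$$
\begin{aligned}
\tfrac12\bigl(M^+(y,z)+M^+(z,y)\bigr)&=\tfrac12(y+z)+\tfrac12(u-u')|y-z|,\\
\tfrac12\bigl(M^-(y,z)+M^-(z,y)\bigr)&=\tfrac12(y+z)-\tfrac12(w-w')|y-z|.
\end{aligned}
$$
Put $\theta=\min(u-u',w-w')$. Taking convex combinations with $\frac12(y+z)$ gives a fixed network that maps
$$(t-s,\ t+s)\longmapsto(t-\theta|s|,\ t+\theta|s|).$$
We regard such a pair of wires as carrying the signal $s$. Opposite shifts on the two wires add a constant to the signal. The input $(0,2t)$ carries the signal $t$.

Define $\tau_0=t-\frac12\sum_kv_k$ and $\tau_k=|\tau_{k-1}|-\frac12v_k$. Let $D_k=\{\sum_{j>k}\pm v_j/2\}$. The set $D_{k-1}$ is symmetric about $0$. By separation, its points with first sign $+$ are nonnegative. Hence
$$\operatorname{dist}(\tau_{k-1},D_{k-1})=\operatorname{dist}(\tau_k,D_k),$$
and so $|\tau_n|=\operatorname{dist}(t,A)$.

Using $n+1$ absolute values, we obtain a network with output $t-\theta^{n+1}\operatorname{dist}(t,A)$. Do the same for $A'$, average the two outputs, and add $\zeta=\theta^{n+1}/4$. The result is a network $\mathcal N$ of depth $d=O(n)$ with
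$$\mathcal N(0,2t)=t+\zeta-2\zeta\bigl(\operatorname{dist}(t,A)+\operatorname{dist}(t,A')\bigr).$$
At a common point of $A$ and $A'$, this equals $t+\zeta$. If the two sets of integers are disjoint, it is at most $t-\zeta$ for every $t$.

By Lem. B.1(2), choose a rate $\lambda$ with $|\kappa^d\lambda-2|\,t_1<\zeta$. By Lem. B.3, the function $h(t)=\mathcal N(0,\kappa^d\lambda t)$ has a circuit. Since $\mathcal N$ is nonexpansive, $|h(t)-\mathcal N(0,2t)|<\zeta$ on $[s_0,t_1]$. This interval contains $A'$, and the claim follows. ∎

## C Proof of Cor. 3.7

*Statement 1.* The substitution $d\mapsto1-d$ exchanges least and greatest fixed points of non-branching graphs. It exchanges the constants $0$ and $1$. Up to a change of weights, it replaces $f$ by $f^\circ(b)=-f(-b)$, which is an operation because $f$ is continuous.

The operation $f^\circ$ has the same slopes as $f$, with max-folds and min-folds exchanged. The list (T1)–(T5) is invariant under this exchange. For branching graphs, first add $\min$ to $\Gamma$ as in Cor. 3.6.

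*Statement 2.* The proof of Lem. 5.1 uses truncation only to cap the input state. A second transition, leading to a target, does the same. This gives hardness.

For the upper bounds, write each continuous operation as $\min_i\max_j\ell_{ij}$, where the $\ell_{ij}$ are among its affine pieces [18]. We use this representation only in the analysis. The extension to infinite arguments evaluates it with the conventions $0\cdot(\pm\infty)=0$ and $\infty-\infty=\infty$. Thus $\Phi$ preserves infima of decreasing sequences. Moreover, whether $\Phi(d)(x)=\infty$ depends only on the set of states at which $d$ is $\infty$.

After $|X|$ iterations from the top valuation, the set $Z$ of states with value $\infty$ is therefore stable. It is also the set on which $\nu\Phi=\infty$. The other entries of this iterate are at most some short $U\ge0$.

For $M\ge1$, form a bounded instance as follows. Truncate the states outside $Z$ to $[-M,U]$, and fix those in $Z$ at $cM$. Here $c$ is short and independent of $M$. We choose it so large that every $\ell_{ij}$ depending on an argument in $Z$ exceeds $U$, even after the weights are added. Outside $Z$, the resulting operator is $\langle\Phi\rangle_{-M}^U$ evaluated with $\infty$ on $Z$. Let $\nu_M$ be its greatest fixed point there.

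The vectors $\nu_M$ decrease with $M$ and are at least $\nu\Phi$. Their limit $y$, extended by $\infty$ on $Z$, satisfies $y\le\Phi(y)$. So the limit is $\nu\Phi$.

Let $F_M$ be the system of §4 for the bounded instance. As in Lem. 4.1, the pairs $(y,M)$ with $y\le F_M(y)$ form a finite union of polyhedra with short descriptions. The maximum of a coordinate over one of them is a piecewise affine function of $M$ on an interval. Its endpoints, breakpoints and affine pieces are short, and so are the crossing points of any two such pieces. Hence $\nu_M$ is affine in $M$, with short coefficients, beyond some computable short $M_0$.

In the tractable cases, compute $\nu_{M_0}$ and $\nu_{M_0+1}$ by §4. The coordinates on which they agree are the finite values of $\nu\Phi$. The remaining coordinates outside $Z$ have value $-\infty$.

In all cases, a threshold question about a state outside $Z$ is equivalent to the same question for $\nu_M$ at one sufficiently large short $M$. So it lies in NP. ∎
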